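# Testing regression coefficients under unknown nodal dependence in relational data matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The errors in a regression for relational data are usually dependent across rows and across columns. Existing tests for the coefficients need to know something about this dependence, such as which pairs are independent, how the nodes are ordered, or which permutations preserve the error distribution. We give a test that needs no such knowledge. It is computed from one data matrix, and its level is controlled at every sample size whenever the error matrix is a sum of rank-one terms with independent random signs. The terms are unknown, unlimited in number, and need have no moments. This covers every matrix normal distribution and every sum of independent ones.

The test rests on a dimension-free self-normalized inequality for the trace of such a sum. For regressors with well spread singular values, and errors that are weakly dependent apart from a bounded number of factors, the confidence set for $m$ nodes shrinks at the rate $1/m$, as it would with $m^2$ independent observations. This holds although the variance of the least squares estimate cannot be estimated consistently over the class. It becomes impossible if terms of rank two are allowed. For unimodal terms we also give a closed-form interval whose length has the optimal order for every regressor.

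**Key words:** Dyadic regression; Kronecker covariance; Networks; Self-normalized sums.

## 1 Introduction

Data on the relations among $m$ nodes, such as trade flows among countries, form a matrix $Y$ with a row for each sender and a column for each receiver. Much of the applied interest lies in how the relations depend on observed characteristics of the pairs. A common model is

$$
Y=\beta_1X_1+\cdots+\beta_pX_p+\Gamma+E. \tag{1}
$$

Here the $X_a$ are known matrices and $E$ is a matrix of errors. The unknown matrix $\Gamma$ has rank at most a given $r\ge0$ and represents fixed effects or latent confounders.

Volfovsky and Hoff (2015) showed how to detect row and column correlation in $E$ from a single matrix. They used the matrix normal model $\operatorname{cov}(\operatorname{vec}E)=\Sigma_{\rm c}\otimes\Sigma_{\rm r}$, and found strong dependence in the residuals of a trade regression. Their work leaves open what can be said about $\beta$ after such a finding. The two covariance matrices have more parameters than $Y$ has entries, and, as those authors point out, the likelihood is unbounded once a mean is fitted. Hoff (2016) describes further limits on separating row dependence from column dependence.

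The available methods restrict the dependence. Two-way and dyadic cluster methods treat relations with no node in common as independent (Cameron et al., 2011; Aronow et al., 2015; Menzel, 2021; Marrs et al., 2023), which excludes the general matrix normal model. Hidalgo and Schafgans (2021) allow unknown dependence among rows, but use stationarity along the ordered columns. Hounyo and Lin (2026) give asymptotic theory for spatially and serially dependent common effects. Allen and Tibshirani (2012) and Hornstein et al. (2019) rely on regularized covariance estimates. Armstrong et al. (2022) account for $\Gamma$ through a nuclear norm bound, but need a valid standard error for the contribution of $E$.

The closest finite-sample results are the randomization tests of Spector et al. (2025) and Guo et al. (2026). These require the error distribution to be invariant under known permutations or sign changes. The class considered here neither contains nor is contained in theirs. Unlike theirs, it includes the whole alternative hypothesis of Volfovsky and Hoff.

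We write $E\in\mathcal N$ if

$$
E=\sum_{l=1}^N\xi_lM_l,\qquad \operatorname{rank}(M_l)\le1, \tag{2}
$$

where $\xi_1,\dots,\xi_N$ are independent uniform signs, independent of $(M_1,\dots,M_N)$. Nothing is assumed about $N$ or about the joint distribution of the $M_l$. Each term is a shock that reaches some unknown combination of senders and some unknown combination of receivers. The class is closed under independent sums and under $E\mapsto AEB$ for fixed $A,B$. It contains:

- the matrices $\Sigma_{\rm r}^{1/2}Z\Sigma_{\rm c}^{1/2}$ for all $\Sigma_{\rm r},\Sigma_{\rm c}$, where $Z$ is spherical or has independent symmetric entries;
- all centered normal matrices whose covariance is a sum of Kronecker products of covariance matrices;
- matrices with independent symmetric rows, or columns, with any scales and any dependence within them;
- any number of independent symmetric multiplicative effects, or of such effects shared by unknown and overlapping blocks of nodes.

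In this article we construct a test for $\beta$ whose level is at most $\alpha$ throughout $\mathcal N$. For regular designs and weakly dependent errors, it detects departures of the same order as a test that knows the error distribution.

The problem has a classical special case. If $w_1,\dots,w_n$ are independent and symmetric, then $\sum w_i/(\sum w_i^2)^{1/2}$ has sub-Gaussian tails whatever their scales (Hoeffding, 1963; Efron, 1969). That bound, like the cluster $t$-tests of Ibragimov and Müller (2010), uses the individual summands. In (2) the summands cannot be recovered from their sum, and there may be many more of them than observations. Our main result is that a normalizer can nevertheless be computed from the sum alone.

Section 2 gives the test and bounds its level. Section 3 studies power and shows which features of the result cannot be improved. Section 4 treats missing diagonals, reciprocity, replications and binary data, and Section 5 discusses limitations. Longer proofs are in the Appendix.

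## 2 A self-normalized test

We allow $Y$ to be $m\times n$. We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^tB)$. After a linear reparametrization we take $X_1,\dots,X_p$ to be orthonormal in this inner product.

We often use Weyl's inequality, by which $s_{k+1}(A)\le\|B\|$ if $\operatorname{rank}(A-B)\le k$, and the inequality $\sum_i|s_i(A)-s_i(B)|\le\|A-B\|_*$ of Mirsky (1960). Differentiation along a line segment also gives

$$
|\log\det(I+A)-\log\det(I+B)|\le2\|A-B\|_*\quad\text{if }\|A\|,\|B\|\le1/2. \tag{3}
$$

### 2.1 Determinants of rank-one sums

With one regressor and $\Gamma=0$, the error of the least squares estimate is $\operatorname{tr}W$, where $W=X^tE$ is again in $\mathcal N$. Condition on its rank-one terms. A determinant is affine along every rank-one direction, so

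$$
\mathbb E\det(I+\lambda W)=1\quad\text{for every }\lambda. \tag{4}
$$

Equivalently, if $e_j(W)$ is the coefficient of $\lambda^j$ in $\det(I+\lambda W)$, then $\mathbb E\,e_j(W)=0$ for $j\ge1$. This property of determinants is familiar from Marcus et al. (2015). The case $j=2$ reflects the identity $\operatorname{cov}(E_{ij},E_{i'j'})=\operatorname{cov}(E_{ij'},E_{i'j})$, known as full symmetry in space-time statistics (Gneiting, 2002).

For diagonal $W$, the determinant in (4) is the product $\prod(1+\lambda w_i)$ used in tests by betting (Waudby-Smith and Ramdas, 2024). It is also related to the matrix normal likelihood. For square $Y$, Theorem 1 of Volfovsky and Hoff (2015) shows that the profile likelihood of the coefficient is proportional to $|\det(Y-bX)|^{-m}$. When $X$ is a multiple of an orthogonal matrix, (4) concerns this same polynomial in $b$.

For $|\lambda|\,\|W\|<1$ we have

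$$
\log\det(I+\lambda W)=\lambda\operatorname{tr}W-\sum_{j\ge2}\frac{(-\lambda)^j}{j}\operatorname{tr}(W^j). \tag{5}
$$

Thus the determinant is large if $\operatorname{tr}W$ is large compared with the traces of higher powers. Markov's inequality cannot yet be applied to (4), because the determinant may be negative and the useful value of $\lambda$ depends on the data. The proof below deals with these two difficulties.

### 2.2 Test statistic and null distribution

For a real square matrix $H$ and an integer $k\ge1$, define

$$
S_k(H)=\max\Big\{k\|H\|,\ \sup_{j\ge2}\,k^{1-1/j}\,|\operatorname{tr}(H^j)|^{1/j}\Big\}.
$$

If $H$ is $n\times n$, the terms with $j\ge\log_2n$ are at most $2k\|H\|$, and may be replaced by this bound in computation.

**Theorem 1.** *Let $W\in\mathcal N$ be square, let $k\ge1$ be an integer, and let $C_0=10^4$. With probability at least $1-e^{-k}$,*

$$
|\operatorname{tr}H|\le C_0\,S_k(H)\quad\text{for every real }H\text{ with }\operatorname{rank}(H-W)\le k. \tag{6}
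$$

For $H=\operatorname{diag}(w)$ we have $S_k(H)=\max(\sqrt k\|w\|_2,\,k\|w\|_\infty)$, so (6) extends a Bernstein form of the classical bound. The exponential rate in $k$ cannot be improved: a diagonal matrix of $n$ signs equals $I$ with probability $2^{-n}$, and then violates (6) if $n>C_0^2k$.

The use of $\operatorname{tr}(H^2)$ in place of $\operatorname{tr}(H^tH)$ is essential for power. For an $n\times n$ standard normal matrix and fixed $k$, both $\operatorname{tr}W$ and $S_k(W)$ have order $\sqrt n$, whereas $\|W\|_F$ has order $n$.

The test of $H_0:\beta=b$ at level $\alpha\in(0,1)$ is as follows.

1. Set $k=\max\{2r,\lceil\log(p/\alpha)\rceil\}$.
2. For each $a$, form $X_a^t(Y-\sum_{a'}b_{a'}X_{a'})$ and set its $r$ largest singular values to zero. Call the result $H_a(b)$.
3. Reject if $T(b)=\max_a|\operatorname{tr}H_a(b)|/S_k(H_a(b))$ exceeds $C_0$, where $0/0=0$.

Let $\mathcal C=\{b:T(b)\le C_0\}$. The matrix $H_a(\beta)$ differs from $X_a^tE$ by a matrix of rank at most $2r$. A union bound over $a$ therefore gives the following.

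**Corollary 1.** *In model (1), $\Pr(\beta\in\mathcal C)\ge1-\alpha$ for all dimensions, all designs, all $E\in\mathcal N$ and all $\Gamma$ of rank at most $r$. The matrix $\Gamma$ may depend on the regressors and on $E$.*

The proof of Theorem 1 uses two lemmas, which are proved in the Appendix. For a sum $W=\sum\xi_lM_l$ with fixed $M_l$, put

$$
\sigma(W)^2=\max\Big\{\Big\|\sum_lM_lM_l^t\Big\|,\ \Big\|\sum_lM_l^tM_l\Big\|\Big\}.
$$

The first lemma says that, outside a few directions, the observed matrix reveals an upper bound on this unknown scale.

**Lemma 1.** *Let $W$ be a square matrix of the form (2) with fixed $M_l$. There are nonrandom orthogonal projections $P,Q$, each with null space of dimension at most $30k$, such that*

$$
\Pr\{s_{k+1}(W)<\sigma(PWQ)/10\}\le e^{-2k}.
$$

The second replaces the determinant in (4) by a positive variable.

**Lemma 2.** *Let $A=\sum_{l=1}^N\xi_lA_l$, where the $A_l$ are fixed square matrices of rank at most one and the $\xi_l$ are martingale differences with $|\xi_l|\le1$. Suppose that $\sigma(A)\le\eta$, where $0<\eta\le1/32$. There is a positive random variable $L$ with $\mathbb EL=1$ such that, outside an event of probability at most $\exp\{-k/(16\eta)^2\}$,*

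$$
\log\det(I+G)\le\log L+3k\quad\text{and}\quad|\operatorname{tr}G-\operatorname{tr}A|\le2k
$$

*for every $G$ with $\operatorname{rank}(G-A)\le k$ and $\|G\|\le1/320$.*

*Proof of Theorem 1.* Condition on the $M_l$. Take $P,Q$ from Lemma 1 and put $\sigma=\sigma(PWQ)$ and $\zeta=\operatorname{tr}(PWQ)$. If $\sigma=0$, then $PWQ=0$. Every $H$ in (6) then has rank at most $61k$, so $|\operatorname{tr}H|\le61k\|H\|$ and there is nothing to prove. Suppose that $\sigma>0$.

Let $\Lambda$ be the set of integer powers of two that satisfy $\lambda\sigma\le1/32$. For each $\lambda\in\Lambda$, apply Lemma 2 to $A=\lambda PWQ$ with $\eta=\lambda\sigma$, obtaining a variable $L_\lambda$. The exceptional events have total probability at most

$$
\sum_{i\ge1}\exp(-4^ik)\le2e^{-4k}.
$$

Exclude these events and the event in Lemma 1.

Suppose that $\operatorname{rank}(H-W)\le k$ and $\operatorname{tr}H>C_0S_k(H)$. Put $\tau=S_k(H)/k$, so that $\|H\|\le\tau$ and $|\operatorname{tr}(H^j)|\le k\tau^j$ for $j\ge2$. Choose a power of two $\lambda$ with

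$$
14k\le\lambda\operatorname{tr}H<28k.
$$

Then $\lambda\tau<28/C_0<1/320$. Since $\sigma\le10s_{k+1}(W)\le10\tau$, we have $\lambda\in\Lambda$. By (5), $\log\det(I+\lambda H)\ge13.9k$.

The matrix $G=\lambda PHQ$ satisfies the conditions of Lemma 2, and $\|G-\lambda H\|_*\le60k/320$. By (3), $\log\det(I+G)\ge13k$. Lemma 2 now gives

$$
L_\lambda\ge e^{10k}\quad\text{and}\quad11k\le\lambda\zeta\le31k. \tag{7}
$$

It remains to sum the probability of (7) over $\lambda\in\Lambda$.

Write $\zeta=\sum\xi_lz_l$ with $z_l=\operatorname{tr}(PM_lQ)$. As $PM_lQ$ has rank at most one, $|z_l|\le\|PM_lQ\|\le\sigma$. Let $v^2=\sum z_l^2$. We may assume that $v>0$, since otherwise (7) is impossible. Put

$$
\pi_\lambda=\Pr(11k\le\lambda\zeta\le31k),\qquad y=\frac{\lambda v}{11k}.
$$

Chebyshev's inequality gives $\pi_\lambda\le y^2$. By the Berry–Esseen theorem, the distribution function of $\zeta/v$ is within $\sum|z_l|^3/v^3\le\sigma/v$ of the standard normal one. Hence also

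$$
\pi_\lambda\le\frac{20k}{\sqrt{2\pi}\,\lambda v}+\frac{2\lambda\sigma}{\lambda v}\le\frac1y.
$$

The values of $y$ form a geometric sequence with ratio two, so

$$
\sum_{\lambda\in\Lambda}\sqrt{\pi_\lambda}\le2+(1-2^{-1/2})^{-1}<6.
$$

By Markov's inequality, (7) has probability at most $\min(e^{-10k},\pi_\lambda)\le e^{-5k}\sqrt{\pi_\lambda}$. The sum over $\lambda$ is at most $6e^{-5k}$.

Negative traces are handled by applying the argument to $-W$, with the same $P$ and $Q$. Thus (6) fails with probability at most

$$
e^{-2k}+4e^{-4k}+12e^{-5k}<0.8\,e^{-k}.\qquad\square
$$

### 2.3 Unimodal errors

Let $\mathcal U\subset\mathcal N$ be the class obtained by taking the $\xi_l$ in (2) to be independent and uniform on $[-1,1]$. Every symmetric unimodal variable is a scale mixture of uniform ones. Hence $\mathcal U$ contains all sums of fixed rank-one matrices with independent normal, $t$ or symmetric stable coefficients. For this class the coefficient $e_2$ alone gives an interval.

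Let $p=1$ and $\Gamma=0$, and suppose that $X$ has rank at least two, so that $\nu=\operatorname{tr}\{(X^tX)^2\}<1$. Define $\hat\beta$ and $\hat V$ by completing the square in $b$:

$$
\frac{2}{1-\nu}\,e_2\{X^t(Y-bX)\}=(b-\hat\beta)^2-\hat V. \tag{8}
$$

Since $2e_2(A)=(\operatorname{tr}A)^2-\operatorname{tr}(A^2)$, this means that

$$
\hat\beta=\frac{\langle X-XX^tX,\,Y\rangle}{1-\nu},\qquad
\hat V=\hat\beta^2-\frac{\langle X,Y\rangle^2-\operatorname{tr}\{(X^tY)^2\}}{1-\nu}.
$$

If $X$ is a multiple of an orthogonal matrix, these are Student's formulas for a mean and its squared standard error, applied to the possibly complex eigenvalues of $X^{-1}Y$. The estimate $\hat V$ can be negative.

**Theorem 2.** *There is an absolute constant $C$ such that, with $t_\alpha=C\alpha^{-1}\sqrt{\log(4/\alpha)}$, the interval $\hat\beta\pm t_\alpha|\hat V|^{1/2}$ covers $\beta$ with probability at least $1-\alpha$ for every $E\in\mathcal U$.*

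*Proof.* Condition on the $M_l$. Then $\hat\beta-\beta$ is linear in $\xi$. Let $V$ be its variance, which we may assume to be positive. Setting $b=\beta$ in (8) and using (4) shows that $\hat V$ is a quadratic polynomial in $\xi$ with mean $V$.

Carbery and Wright (2001) proved that a nonzero polynomial $f$ of degree at most two, in a random vector with a log-concave density, satisfies $\Pr(|f|\le\epsilon\,\mathbb E|f|)\le C'\sqrt\epsilon$ for an absolute constant $C'$. Also $\mathbb Ee^{u\xi_l}\le e^{u^2/6}$, so $\hat\beta-\beta$ is sub-Gaussian with parameter $V$. For $x,t>0$ it follows that

$$
\Pr(|\hat\beta-\beta|>t|\hat V|^{1/2})
\le\Pr(|\hat\beta-\beta|>x\sqrt V)+\Pr(|\hat V|\le x^2V/t^2)
\le2e^{-x^2/2}+C'x/t.
$$

Take $x^2=2\log(4/\alpha)$ and $t=2C'x/\alpha$. $\square$

## 3 Power calculations

We measure power by the size of the confidence sets. The relevant feature of the design is

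$$
h=\max_{\|b\|_2=1}\Big\|\sum_ab_aX_a\Big\|^2.
$$

This lies between $1/\min(m,n)$ and $1$, and is small when every combination of the regressors is far from having low rank. For example, $h$ has order $1/m$ with high probability for a fixed number of $m\times m$ regressors with independent standard normal entries.

Both upper bounds use the following comparison. For matrices with independent, identically distributed entries, the corresponding moment calculation appears in Bordenave et al. (2022).

**Lemma 3.** *Let $E$ be a sum of independent symmetric random matrices of rank at most one, with $\operatorname{cov}(\operatorname{vec}E)\preceq\Sigma_{\rm c}\otimes\Sigma_{\rm r}$. Then for every $X$ and every $j\ge1$,*

$$
\mathbb E\,e_j(X^tE)^2\le\{\operatorname{tr}(X^t\Sigma_{\rm r}X\Sigma_{\rm c})\}^j.
$$

### 3.1 Weak dependence with strong factors

Suppose that the errors are weakly dependent apart from at most $r$ factors of any strength, which we count as part of $\Gamma$.

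**Theorem 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $E$ be as in Lemma 3, with $\operatorname{cov}(\operatorname{vec}E)\preceq\kappa^2I$, and suppose that $pkh\le c_1$. For each $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$
\sup_{b\in\mathcal C}\|b-\beta\|_2\le C_1pk\big(\kappa\sqrt{p/\gamma}+\sqrt h\,\|E\|\big).
$$

For normal errors with this covariance bound, $\mathbb E\|E\|\le\kappa(\sqrt m+\sqrt n)$. Thus if $m=n$, $h=O(1/m)$, and $p,r,\alpha$ are fixed, then $\mathcal C$ has radius $O_P(\kappa)$. This is also the order of the exact confidence ball for errors known to be independent $N(0,\kappa^2)$.

Regressors with entries of order one have Frobenius norm of order $m$. On their original scale, the radius is therefore $O_P(\kappa/m)$.

Some condition linking the design to $\alpha$ is necessary. If $X$ has rank $\rho$, a random signing of its singular components equals $X$ with probability $2^{-\rho}$. Hence no test with level $\alpha$ over $\mathcal N$ has power greater than $2^\rho\alpha$.

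### 3.2 Arbitrary row and column covariance

The interval of Section 2.3 needs no bound on the strength of the dependence.

**Theorem 4.** *In the setting of Section 2.3, let $E$ be as in Lemma 3. Then*

$$
\mathbb E|\hat V|\le\operatorname{var}(\hat\beta)+\frac{2\operatorname{tr}(X^t\Sigma_{\rm r}X\Sigma_{\rm c})}{1-\nu}.
$$

*In particular:*

*(a) If the nonzero singular values of $X$ are equal, then $\hat\beta$ is the least squares estimate, and $\mathbb E|\hat V|\le5\operatorname{var}(\hat\beta)$ under every matrix normal distribution.*

*(b) If $\operatorname{cov}(\operatorname{vec}E)\preceq\kappa^2I$, then $\mathbb E|\hat V|\le3\kappa^2/(1-h)$ for every $X$ of rank at least two.*

*Proof.* Set $b=\beta$ in (8) and apply Lemma 3 with $j=2$. In case (a), $XX^tX=\nu X$ and $\nu\le1/2$, and the trace in the bound equals $\operatorname{var}(\hat\beta)$. For (b), let $d_i=s_i(X)$. Then $\|X-XX^tX\|_F^2=\sum d_i^2(1-d_i^2)^2\le1-\nu$, so $\operatorname{var}(\hat\beta)\le\kappa^2/(1-\nu)$. Finally, $\nu\le h$. $\square$

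### 3.3 Limits on power

Let $p=1$, $\Gamma=0$ and $\alpha\le0.1$. Write $\mathcal G_\rho$ for the class of finite sums of fixed matrices of rank at most $\rho$ with independent standard normal coefficients. Thus $\mathcal G_1\subset\mathcal U\subset\mathcal N$.

Say that a confidence set has *width at least $w$* if, for some $\beta$ and with independent $N(0,\kappa^2)$ errors, its diameter is at least $w$ with probability at least $1/3$.

**Theorem 5.**

*(a) A confidence set with coverage $1-\alpha$ over $\mathcal G_1$ has width at least $\kappa/(8\sqrt{1-h})$. If $X$ has rank one, it has width at least $w$ for every $w$.*

*(b) A confidence set with coverage $1-\alpha$ over $\mathcal G_2$ has width at least $\kappa/(4\sqrt h)$.*

*(c) Let $X$ be a multiple of an $m\times m$ orthogonal matrix. There is a distribution in $\mathcal G_1$ under which $\operatorname{var}\langle X,E\rangle=2\kappa^2$, and whose Kullback–Leibler divergence from independent $N(0,\kappa^2)$ errors is at most one.*

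Part (a) matches Theorem 4(b) for every design, up to a factor depending only on $\alpha$. It also matches the order $\kappa$ in Section 3.1.

Part (b) shows that rank one is the exact limit of the result. When $h$ has order $1/m$, allowing unknown shocks of rank two slows the attainable rate on the original scale from $1/m$ to at best $1/\sqrt m$. This happens even when the errors are in fact independent.

Part (c) shows that no estimate of the least squares variance is uniformly ratio-consistent over $\mathcal G_1$. The results above therefore cannot be obtained by the usual route of a consistent standard error and a normal approximation.

## 4 Extensions

**Nodal covariates and fixed effects:** Since $\mathcal N$ and $\mathcal U$ are closed under $E\mapsto PEQ$, known row and column spaces can be projected out first. Double centering removes additive sender and receiver effects. If a regressor has a few dominant singular components, they can be projected out as well, or moved into $\Gamma$, to reduce $h$.

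**Missing diagonal and reciprocity:** A shock to both $y_{ij}$ and $y_{ji}$, or to both row $i$ and column $i$, can have rank two. Its position is partly known, however, so Theorem 5(b) does not apply. Split the nodes into two fixed sets, and keep the relations sent from the first set to the second. This block has no diagonal entries, and each such shock restricts to a matrix of rank at most one. Corollary 1 therefore applies to the block when shocks of these kinds are added to (2). This covers the normal social relations model with dyadic and sender-receiver correlation.

**Repeated observations:** Several matrices may be placed side by side. A shock that contributes $uv_i^t$ to the $i$th matrix has rank at most one in the combined matrix. This covers the heteroscedastic replications of Volfovsky and Hoff (2015), and more generally normal arrays whose covariance is a sum of separable three-way covariances.

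**Binary data:** Bernoulli errors are not symmetric, but their known bound can take the place of symmetry.

**Theorem 6.** *Suppose that $\Pi=\sum_a\beta_aX_a+\Gamma+E$ has entries in $[0,1]$, where $E\in\mathcal N$ and $\operatorname{rank}(\Gamma)\le r$. Given $\Gamma$ and the variables in (2), let the $y_{ij}$ be independent Bernoulli variables with means $\Pi_{ij}$. Then Corollary 1 holds if $S_k(H)$ is replaced in the test by*

$$
\max\big\{S_k(H),\ 40k\sqrt{h(m+n+k)}\big\}.
$$

The added term is bounded when $m=n$, $h=O(1/m)$ and $k$ is fixed.

## 5 Discussion

After row or column dependence has been detected, valid inference on regression coefficients does not require a model for it. One matrix gives a confidence set with guaranteed coverage over all errors of the form (2). For regular designs and weakly dependent errors, this protection costs only a constant factor. Both rank conditions are needed: the regressors must have enough rank that shocks cannot imitate them, and shocks in unknown positions must have rank one.

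These results determine rates. The constant $C_0$ is explicit but large, and the constants in Theorem 3 are more conservative still. The test as calibrated here is not a practical procedure for networks of ordinary size, and finding good critical values remains open.

It would also be useful to know whether the operator norm can be omitted from $S_k$. The test would then depend only on eigenvalues, as the interval of Theorem 2 does for orthogonal designs. Symmetry cannot simply be weakened to a zero mean, by the impossibility result of Bahadur and Savage (1956), although Theorem 6 shows that bounds on the errors can substitute for it.

## Appendix A: Proofs

### Proof of Lemma 1

The balancing step below is a constrained form of operator scaling (Gurvits, 2004). It is also a population version of the matrix normal likelihood equations.

Let $q=30k$. Choose $P,Q$ to minimize $\sigma(PWQ)$ among orthogonal projections with null spaces of dimension at most $q$, and call the minimum $\sigma_*$. It suffices to show that $\Pr\{s_{k+1}(W)\le\sigma/10\}\le e^{-2k}$ whenever $0<\sigma<\sigma_*$. Rescale so that $\sigma=1$.

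Minimize

$$
\sum_l\operatorname{tr}(AM_lBM_l^t)-\log\det A-\log\det B
$$

over symmetric matrices with $0\prec A,B\preceq I$. The minimum is attained, since the function diverges when an eigenvalue tends to zero.

For fixed $B$ the function is strictly convex in $A$. Let $R=\sum M_lBM_l^t$, and consider $A=\max(R,I)^{-1}$, where the maximum is applied to eigenvalues. At this point the gradient $R-A^{-1}$ is negative semidefinite and annihilates $I-A$, so this $A$ is the unique minimizer. Consequently $A^{1/2}RA^{1/2}\preceq I$, and this matrix acts as the identity on the range of $I-A$. The corresponding statements hold for $B$. In particular, $W'=A^{1/2}WB^{1/2}$ has $\sigma(W')\le1$.

Suppose that $I-A$ and $I-B$ both had rank at most $q$. The projections $P',Q'$ onto their null spaces would satisfy $P'WQ'=P'W'Q'$, and so $\sigma(P'WQ')\le1<\sigma_*$, a contradiction. After transposing if necessary, we may therefore assume that $I-A$ has rank greater than $q$.

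Let $O$ have $q$ orthonormal rows lying in the range of $I-A$. Then $G=OW'=\sum\xi_lG_l$ satisfies $s_i(G)\le s_i(W)$ and

$$
\sum_lG_lG_l^t=I_q,\qquad\sum_lG_l^tG_l\preceq I.
$$

Thus $\mathbb E\sum_is_i(G)^2=q$. Pairing the signs in the fourth moment gives

$$
\mathbb E\sum_is_i(G)^4\le\operatorname{tr}\Big\{\Big(\sum_lG_lG_l^t\Big)^2\Big\}+\operatorname{tr}\Big\{\Big(\sum_lG_l^tG_l\Big)^2\Big\}+\sum_{l,l'}\operatorname{tr}\{(G_lG_{l'}^t)^2\}\le3q.
$$

Here the third term is at most $\sum_{l,l'}\|G_lG_{l'}^t\|_F^2$, which equals the second.

Put $F=\sum_{i\le q}\min\{s_i(G),2\}$. Since $\min(s,2)\ge(9s^2-s^4)/(6\sqrt3)$ for $s\ge0$, we have $\mathbb EF\ge q/\sqrt3>17k$. If $s_{k+1}(W)\le1/10$, then $F\le2k+q/10=5k$.

By Mirsky's inequality, changing $\xi_l$ changes $F$ by at most $c_l=2\|G_l\|_*=2\|G_l\|_F$, and $\sum c_l^2=4q$. The inequality $\Pr(F\le\mathbb EF-t)\le\exp(-2t^2/\sum c_l^2)$ of McDiarmid (1989) now gives

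$$
\Pr(F\le5k)\le\exp\{-(12k)^2/(60k)\}\le e^{-2k}.\qquad\square
$$

### Proof of Lemma 2

We add the terms one at a time, and delete a pair of singular directions whenever the running sum becomes too large. The device resembles the freezing of constraints in the random walk of Lovett and Meka (2015).

*The construction.* Start with $P_0=Q_0=I$ and $V_0=0$. At step $l$, put

$$
U_l=V_{l-1}+\xi_lP_{l-1}A_lQ_{l-1}.
$$

Call the step *active* if fewer than $2k$ deletions have been made before it. If it is active and $\|U_l\|>2/5$, take a leading singular component $d\,ab^t$ of $U_l$, with $a,b$ unit vectors, and delete it:

$$
V_l=U_l-d\,ab^t,\qquad P_l=P_{l-1}-aa^t,\qquad Q_l=Q_{l-1}-bb^t.
$$

Otherwise put $V_l=U_l$, $P_l=P_{l-1}$ and $Q_l=Q_{l-1}$.

By induction, $P_l$ and $Q_l$ are decreasing sequences of orthogonal projections, and $V_l=P_l(\sum_{i\le l}\xi_iA_i)Q_l$. At every active step,

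$$
\|U_l\|\le2/5+\eta<1/2\quad\text{and}\quad\|V_l\|\le2/5.
$$

The first bound uses $\|A_l\|\le\eta$. The second uses $s_2(U_l)\le\|V_{l-1}\|$, which holds because the increment has rank at most one.

Define

$$
L=\prod_{l\text{ active}}\frac{\det(I+U_l)}{\det(I+V_{l-1})}
=\prod_{l\text{ active}}\Big[1+\xi_l\operatorname{tr}\{(I+V_{l-1})^{-1}P_{l-1}A_lQ_{l-1}\}\Big].
$$

Whether a step is active is determined by the past. Each factor is positive and has conditional mean one, so $\mathbb EL=1$.

Let $D$ be the sum of the deleted components, so that $\|D\|_*\le k$. Then

$$
A=V_N+D+R,\qquad R=\sum_l\xi_lB_l,\qquad B_l=(I-P_{l-1})A_l+P_{l-1}A_l(I-Q_{l-1}). \tag{9}
$$

*The remainder is small.* The matrices $B_l$ are predictable and have rank at most two. The projections $I-P_N$ and $I-Q_N$ have rank at most $2k$. On every sample path, therefore,

$$
\sum_l\|B_l\|_F^2\le\sum_l\big\{\|(I-P_N)A_l\|_F^2+\|A_l(I-Q_N)\|_F^2\big\}\le4k\eta^2.
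$$

Also $P_NRQ_N=0$, so $R$ has rank at most $4k$.

Consider the smoothed nuclear norm

$$
\Psi(K)=\max_{\|J\|\le1}\big\{\langle J,K\rangle-\eta\|J\|_F^2/2\big\},
$$

and let $J(K)$ be the maximizer. Strong concavity in $J$ gives

$$
\Psi(K+B)\le\Psi(K)+\langle J(K),B\rangle+\|B\|_F^2/(2\eta).
$$

Apply this along the partial sums $R_l$ of $R$, starting from $\Psi(0)=0$. We obtain $\Psi(R)\le\sum\xi_lc_l+2k\eta$, where $c_l=\langle J(R_{l-1}),B_l\rangle$ is predictable and

$$
\sum_lc_l^2\le\sum_l\|B_l\|_*^2\le8k\eta^2.
$$

Taking $J$ to be the partial isometry in the polar decomposition of $R$ gives $\Psi(R)\ge\|R\|_*-2k\eta$.

For every $\theta$, the variable $\exp(\theta\sum\xi_lc_l-\theta^2\sum c_l^2/2)$ has mean at most one. Hence

$$
\Pr\Big(\sum_l\xi_lc_l>k/4\Big)\le\exp\{-k/(16\eta)^2\}.
$$

Outside this event, $\|R\|_*\le k/4+4k\eta\le3k/8$. We work outside it from now on.

*All steps are active.* Let $G$ be as in the statement, so that $s_{k+1}(A)\le1/320$. Suppose that $2k$ deletions occurred. The deleted left vectors are orthonormal and orthogonal to the columns of $V_N$, and likewise on the right. So $V_N+D$ has $2k$ singular values greater than $2/5$. By (9) and Mirsky's inequality,

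$$
\|R\|_*\ge\sum_{i=k+1}^{2k}\{s_i(V_N+D)-s_i(A)\}\ge k\Big(\frac25-\frac1{320}\Big)>\frac{3k}8,
$$

a contradiction. All steps are therefore active, and $\|V_N\|\le2/5$.

*Comparison with $G$.* Applying (3) at each deletion gives

$$
\log\det(I+V_N)\le\log L+2\|D\|_*\le\log L+2k.
$$

The matrix $P_NGQ_N-V_N=P_N(G-A)Q_N$ has rank at most $k$. Hence

$$
\|G-V_N\|_*\le\|G-P_NGQ_N\|_*+\|P_NGQ_N-V_N\|_*\le\frac{4k}{320}+k\Big(\frac1{320}+\frac25\Big)<\frac k2.
$$

Another application of (3) proves the bound on the determinant. Finally, (9) gives $|\operatorname{tr}G-\operatorname{tr}A|\le k/2+k+3k/8\le2k$. $\square$

### Proof of Lemma 3

Write $W=X^tE=\sum W_l$, with $W_l$ independent, symmetric and of rank at most one. Let $K_l=\operatorname{cov}(\operatorname{vec}W_l)$ and $K=\sum K_l$.

Let $\phi$ be the symmetric $j$-linear form with $\phi(A,\dots,A)=j!\,e_j(A)$. It vanishes when two arguments are multiples of the same rank-one matrix. Thus

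$$
e_j(W)=\sum_{l_1<\cdots<l_j}\phi(W_{l_1},\dots,W_{l_j}),
$$

and the terms are uncorrelated. Regarding $\phi$ as a tensor, we get

$$
j!\,\mathbb E\,e_j(W)^2=\sum_{l_1,\dots,l_j\text{ distinct}}\langle\phi,(K_{l_1}\otimes\cdots\otimes K_{l_j})\phi\rangle\le\langle\phi,K^{\otimes j}\phi\rangle.
$$

Equality holds if each $W_l$ is a random multiple of a fixed matrix, and the right side is increasing in $K$ in the positive semidefinite order. It therefore suffices to treat $E=\Sigma_{\rm r}^{1/2}Z\Sigma_{\rm c}^{1/2}$ with $Z$ standard normal.

Let $c_i$ be the singular values of $\Sigma_{\rm c}^{1/2}X^t\Sigma_{\rm r}^{1/2}$. By rotation invariance, $e_j(W)$ is distributed as $e_j(\operatorname{diag}(c)Z')$ for a square standard normal $Z'$. Distinct principal minors of $Z'$ of order $j$ are uncorrelated, with mean zero and variance $j!$. Hence

$$
\mathbb E\,e_j(W)^2=j!\sum_{i_1<\cdots<i_j}c_{i_1}^2\cdots c_{i_j}^2\le\Big(\sum_ic_i^2\Big)^j.\qquad\square
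$$

### Proof of Theorem 3

Let $t=\kappa\sqrt{2p/\gamma}$. By Lemma 3 and Markov's inequality, with probability at least $1-\gamma$ we have $|e_j(X_a^tE)|\le t^j$ for all $a$ and $j$. Newton's identities then give, by induction,

$$
|\operatorname{tr}\{(X_a^tE)^j\}|\le(2^j-1)t^j.
$$

Put $\omega=2t+\sqrt h\|E\|$. Each $W=X_a^tE$ then satisfies $\|W\|\le\omega$ and $|\operatorname{tr}(W^j)|\le\omega^j$ for $j\ge1$.

Fix $b$ with $\delta=\|b-\beta\|_2>0$, and choose $a$ with $|b_a-\beta_a|\ge\delta/\sqrt p$. The matrix $\Delta=X_a^t\sum_{a'}(\beta_{a'}-b_{a'})X_{a'}$ satisfies

$$
|\operatorname{tr}\Delta|\ge\delta/\sqrt p,\qquad\|\Delta\|\le h\delta,\qquad\|\Delta\|_*\le\delta.
$$

Let $W=X_a^tE$, $H=H_a(b)$ and $u=\omega+h\delta$. By Weyl's inequality, $\|H\|\le\|W+\Delta\|\le u$. The matrix $H-W-\Delta$ has rank at most $k$ and norm at most $2u$, so $\|H-W\|_*\le\delta+2ku$. It follows, by telescoping $H^j-W^j$ for the second bound, that

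$$
|\operatorname{tr}H|\ge\delta/\sqrt p-3ku,\qquad|\operatorname{tr}(H^j)|\le ju^{j-1}(\delta+3ku).
$$

Let $\epsilon=(5C_0)^{-2}$, and suppose that $ku\le\epsilon\delta/p$. Then $|\operatorname{tr}H|\ge\delta/(2\sqrt p)$. For $j\ge2$,

$$
k^{1-1/j}|\operatorname{tr}(H^j)|^{1/j}\le(2j)^{1/j}\,\delta\,(\epsilon/p)^{1-1/j}\le2\delta\sqrt{\epsilon/p},
$$

and $k\|H\|$ satisfies the same final bound. Thus $T(b)\ge1/(4\sqrt\epsilon)>C_0$.

Every $b\in\mathcal C$ other than $\beta$ therefore has $k(\omega+h\delta)>\epsilon\delta/p$. With $c_1=\epsilon/2$, this implies $\delta<2pk\omega/\epsilon$. $\square$

### Proof of Theorem 5

Take $\kappa=1$. Let $Z$ be a standard normal matrix and $g$ an independent standard normal variable. Suppose that a confidence set has coverage $1-\alpha$ under errors $Z$ and under errors $Z+\delta gX_0$, where $\delta\|X-X_0\|_F\le1/2$. Compare

$$
Y_0=\delta gX_0+Z\quad\text{and}\quad Y_1=\delta gX+Z.
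$$

The first is an observation with $\beta=0$. The second has independent errors and $\beta=\delta g$.

By convexity, the divergence between their distributions is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The set computed from $Y_1$ thus contains $0$ with probability at least $0.65$, and contains $\delta g$ with probability at least $0.9$. Since $\Pr(|g|\ge1/4)>0.8$, its diameter is at least $\delta/4$ with probability at least $0.35$. This also holds conditionally on some value of $g$, so the width is at least $\delta/4$.

(a) Let $X_0$ be the leading singular component of $X$. Then $\|X-X_0\|_F^2=1-h$, and we may take $\delta=1/(2\sqrt{1-h})$. If $X$ has rank one, any $\delta$ is allowed.

(b) Take $X_0=X$ and $\delta=1/\sqrt h$. We must show that $Z+gX/\sqrt h$ has a distribution in $\mathcal G_2$. Write $X=AB^t$ with $\|A\|^2=\|B\|^2=\sqrt h$. For independent standard normal vectors $u,v$, the matrix

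$$
M=(uu^t+vv^t+uv^t-vu^t)/2
$$

has rank at most two. Direct calculation gives

$$
\mathbb E\,\operatorname{vec}(M)\operatorname{vec}(M)^t=I+\operatorname{vec}(I)\operatorname{vec}(I)^t.
$$

The mean of an integrable random vector lies in the convex hull of its range. The last display is therefore the covariance of a member of $\mathcal G_2$. Multiplying that member by $A/\sqrt h$ on the left and $B^t$ on the right gives the covariance

$$
h^{-1}BB^t\otimes AA^t+h^{-1}\operatorname{vec}(X)\operatorname{vec}(X)^t.
$$

The matrix $I-h^{-1}BB^t\otimes AA^t$ is positive semidefinite and has an eigenbasis of vectorized rank-one matrices. It is thus the covariance of a member of $\mathcal G_1$. The independent sum of the two members has the required distribution.

(c) After a rotation, $X=I/\sqrt m$. As in (b),

$$
\frac{mI+\mathbb E\,\operatorname{vec}(uu^t)\operatorname{vec}(uu^t)^t}{m+1}
$$

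is the covariance of a member of $\mathcal G_1$. Its eigenvalues are $2$ in the direction of $X$, $1+1/(m+1)$ on traceless symmetric matrices, and $1-1/(m+1)$ on skew-symmetric matrices. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence from the standard normal distribution is at most $(1-\log2)/2+m^2/\{2(m+1)^2\}<1$. $\square$

### Proof of Theorem 6

Fix $a$ and condition on the $M_l$. Put $W=X_a^tE$ and $W'=X_a^t(Y-\Pi)$. The matrix $W'$ is a sum of fixed matrices of rank at most one, with coefficients $y_{ij}-\Pi_{ij}$, and

$$
\sigma(W')^2=\max(n\|X_a\|^2,1)\le nh.
$$

When listed after the $\xi_l$, these coefficients continue a martingale difference sequence bounded by one. Take $P,Q,\sigma,\zeta$ for $W$ as in the proof of Theorem 1.

By Hoeffding's inequality, $\Pr(\langle J,Y-\Pi\rangle>t)\le e^{-2t^2}$ for fixed $J$ with $\|J\|_F\le1$. Apply this to $J=uv^t$, with $u,v$ in $1/4$-nets of the two unit spheres of sizes at most $9^m$ and $9^n$. Apply it also to $J=\pm X_aPQ$. Outside an event of probability at most $e^{-5k}+2e^{-8k}$, we get

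$$
\|W'\|\le4\sqrt{h(m+n+k)},\qquad|\operatorname{tr}(PW'Q)|\le2k.
$$

Now repeat the proof of Theorem 1 for matrices $H$ with $\operatorname{rank}(H-W-W')\le k$. Apply Lemma 2 to $\lambda P(W+W')Q$ with $\eta=\lambda(\sigma+\sqrt{nh})$, for all powers of two $\lambda$ with $\eta\le1/32$.

Let $\tau$ be the modified normalizer divided by $k$. Then $\tau\ge40$, $\|W'\|\le\tau/10$ and $\sqrt{nh}\le\tau/40$. Outside the event of Lemma 1,

$$
\sigma\le10s_{k+1}(W)\le10(\|H\|+\|W'\|)\le11\tau.
$$

The selected $\lambda$ has $\lambda\tau<28/C_0$, so $\eta<11.025\times0.0028<1/32$, as required.

Moreover, $\lambda|\operatorname{tr}(PW'Q)|<k/2$. Hence $|\lambda\operatorname{tr}H-\lambda\zeta|\le60k/320+2k+k/2<3k$, and (7) still holds. The bound on the probability of (7) is unchanged. The total failure probability is at most $0.8e^{-k}+e^{-5k}+2e^{-8k}<e^{-k}$. A union bound over $a$ completes the proof. $\square$

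## References

Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. *J. R. Stat. Soc. B* 74, 721–743.

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Aronow, P. M., Samii, C. and Assenova, V. A. (2015). Cluster-robust variance estimation for dyadic data. *Political Analysis* 23, 564–577.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182, 1163–1181.

Cameron, A. C., Gelbach, J. B. and Miller, D. L. (2011). Robust inference with multiway clustering. *J. Bus. Econom. Statist.* 29, 238–249.

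Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1278–1302.

Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. *J. Amer. Statist. Assoc.* 97, 590–600.

Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Gurvits, L. (2004). Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69, 448–484.

Hidalgo, J. and Schafgans, M. (2021). Inference without smoothing for large panels with cross-sectional and temporal dependence. *J. Econometrics* 223, 125–160.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

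Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* 152, 249–258.

Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. *J. Amer. Statist. Assoc.* 114, 682–696.

Hounyo, U. and Lin, J. (2026). Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Ibragimov, R. and Müller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28, 453–468.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 1573–1582.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 327–350.

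Marrs, F. W., Fosdick, B. K. and McCormick, T. H. (2023). Regression of exchangeable relational arrays. *Biometrika* 110, 265–272.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89, 2143–2188.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 50–59.

Spector, A., Barber, R. F. and Candès, E. (2025). Mosaic inference on panel data. arXiv:2506.03599.

Volfovsky, A. and Hoff, P. D. (2015). Testing for nodal dependence in relational data matrices. *J. Amer. Statist. Assoc.* 110, 1037–1046. arXiv:1306.5786.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86, 1–27.
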